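# The Critical Depth of Dynamic Sampling Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Networks that resample their features at locations predicted from those features are hard to stabilize, and the existing analysis treats one layer at a time. We determine how signals and gradients propagate at initialization through a deep residual network of such layers, with many sampling heads, nonlinear branches, normalization and bilinear interpolation. Let $L$ be the depth, $\sigma$ the size of the offsets and $\ell$ the correlation length of the input, both in pixels. In the regime $1\ll\sigma\ll\ell$, we prove that stability is decided by $\tau=L\sigma^2/\ell^2$, with an explicit sharp threshold $\tau^*$. Below it, interpolation loses no variance in the limit and the gradient gain has a finite closed form. Above it, interpolation destroys a fixed fraction of the variance however fine the grid is, and the gradient gain is $\exp(\Theta(\sigma^2))$. The two failures are linked: the logarithm of the backward gain equals, up to constant factors, $\sigma^2$ times the variance lost in the forward pass.

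## 1. Introduction

A dynamic sampling layer reads its input at data-dependent positions. Morle and Zaffino [1] reduce several such layers to one operator, warping, and ask when networks built from it are stable. They argue from one-layer statistics that the offset branch raises the backward variance while hardly changing the forward variance. Their remedy is to normalize the input of that branch, and either to start with small offsets or to detach its gradient. This leaves open how small the offsets must be for a given depth and input, and what happens when they are larger.

We answer both questions for wide, deep networks at initialization. There is a critical depth

$$L^*=\frac{\ell^2}{\sigma^2}\cdot\frac{\log(1+\chi)}{\chi},$$

where $\chi>-1$ is the gradient growth rate of the same network without warping. The cause is a feedback between layers. Rough features give rough offsets, which make the next features rougher. At depth $L^*$ this process reaches the scale where interpolation acts. Our main work is to control the network beyond that point. To our knowledge, this is the first rigorous stability threshold for deep networks with self-predicted offsets.

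### 1.1. Dynamic Sampling Methods

Spatial transformers [2] and deformable convolutions [3] established learned sampling positions in vision. InternImage [4] gives each group of channels its own offsets, and Flowers [5] uses multihead warps as its only adaptive spatial mixing. We study the limit of many such heads. In [1], the covariance of a random field is computed after one warp by an independent random field. Our starting point is to close that calculation, by letting the features determine the law of the offsets.

### 1.2. Signal Propagation

Mean field theory divides ordinary networks into ordered and chaotic phases [6, 7, 8]. Scaling residual branches by any constant times $L^{-1/2}$ keeps gradients bounded in depth [9], and a recent result extends this to higher input derivatives [10]. Our offsets have exactly this scaling, since $\sigma/\ell=\sqrt{\tau/L}$, but now the constant matters. Explosion at finite rescaled depth is known for the activations of some unnormalized networks [11]. Our activations are normalized, and the singularity is spatial.

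### 1.3. Models of Turbulence

Warping by independent fields is a discrete form of Kraichnan's model [12], in which prescribed rough velocities dissipate variance even as viscosity vanishes [13]. Our offsets start smooth and generate their own roughness, as in the random coupling closure of [14]. The idea that small scales drive very fast error growth is due to Lorenz [15] and Ruelle [16].

Our covariance equation is a forced, viscous version of $u_\tau=u\Delta u$, whose singular solutions are studied in [17]. We borrow two analytic ideas: the Aronson–Bénilan lower bound on a Laplacian [18], and the fact that weak potentials have bound states in two dimensions [19].

## 2. Warping

For $y\in\mathbb R^2$, let $\lfloor y\rceil$ round each coordinate independently to an adjacent integer, with mean $y$. Bilinear interpolation extends an image $z$ by $z(y)=\mathbb E\,z(\lfloor y\rceil)$. Warping by offsets $\varepsilon$ produces the image $t\mapsto z(t+\varepsilon(t))$.

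### 2.1. Deep SelfWarp Networks

Images lie on an $n\times n$ periodic grid. Their $N$ channels are divided into $H$ heads of a fixed size, and channel $i$ belongs to head $j(i)$. Fix $\beta\ge0$ and put $h=\sigma^2/\ell^2$. One block maps $x$ to $x^+$ by

$$
\begin{aligned}
z&=\sqrt{1-\beta h}\;x+\sqrt{\beta h}\;W*\psi(U*x), &\qquad \varepsilon^j&=\sigma\,V^j*z,\\
y_i(t)&=z_i\big(t+\varepsilon^{j(i)}(t)\big), & x^+(t)&=y(t)\big/\sqrt{N^{-1}|y(t)|^2}.
\end{aligned}\tag{1}
$$

The convolutions $U,W$ have $N$ output channels, and each $V^j$ has two. All have fixed finite stencils and independent $\mathcal N(0,1/\text{fan-in})$ weights, drawn afresh in each block. This is a multihead version of the SelfWarp block of [1]. As recommended there, the skip connection is warped too, and the offset branch receives features of unit variance.

The activation $\psi$ is smooth, and it and all its derivatives grow at most polynomially. We scale it so that $\mathbb E\psi(Z)^2=1$ for standard normal $Z$. GELU, SiLU and tanh qualify after scaling. For standard normals $Z,Z'$ with correlation $c$, put $\kappa(c)=\mathbb E\psi(Z)\psi(Z')$, so that $\kappa'(c)=\mathbb E\psi'(Z)\psi'(Z')$. Define

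$$f(u)=\beta\big(1-u-\kappa(1-u)\big),\qquad \chi=f'(0)=\beta\big(\mathbb E\psi'(Z)^2-1\big).$$

The Hermite expansion shows that $\kappa$ has nonnegative Taylor coefficients. Hence $f$ is concave on $[0,1]$, with $f(0)=0$.

### 2.2. Inputs and Measurements

Let $\rho_0(r)=\int e^{i\xi\cdot r}\mu_0(d\xi)$, where $\mu_0$ is a rotation-invariant probability measure on $\mathbb R^2$ with all moments finite. We assume $\rho_0\ge0$ and normalize $\int|\xi|^2d\mu_0=1$. An example is $\rho_0(r)=e^{-|r|^2/4}$.

The input channels are independent centered Gaussian fields with covariance $\rho_0(r/\ell)$ at lag $r$. On the periodic grid we round their frequencies symmetrically to admissible ones, which has no effect as $n\to\infty$.

Let $\dot x_0$ be an independent copy of the input, and let a dot denote differentiation in that direction. We follow two quantities.

- The **gradient gain** is $G_L=N^{-1}|\dot x_L(t)|^2$. If the output gradient has IID centered entries, this measures the variance of the loss derivative along $\dot x_0$, relative to depth zero.
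- The **retained variance** is $q_L=\prod_{k<L}\omega_k$, where $\omega_k=N^{-1}|y(t)|^2$ in block $k$. It records what interpolation removes and normalization must restore.

## 3. Statistical Analysis

As the number of heads grows, both quantities become deterministic. Write $\nabla_d^2$ for the centered second difference in direction $d\in\{1,2\}$. The propositions of this section and the next are proved in the supplementary material.

**Proposition 1.** *Let $H\to\infty$ and then $n\to\infty$. The channel averages of $x_k(t+r)x_k(t)$ and $\dot x_k(t+r)\dot x_k(t)$ converge in probability to positive definite functions $\rho_k(r)$ and $Q_k(r)$ on $\mathbb Z^2$. One block acts on them by*

$$\bar\rho=\rho-hf(1-\rho),\qquad \bar Q=\big(1+hf'(1-\rho)\big)Q,\tag{2}$$

$$\omega\rho^+(r)=\mathbb E\bar\rho(r+\zeta),\qquad
\omega Q^+(r)=\mathbb E\bar Q(r+\zeta)-\sigma^2\bar Q(r)\sum_{d}\mathbb E\nabla_d^2\bar\rho(r+\zeta^{(d)}).\tag{3}$$

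*Here $\varepsilon,\varepsilon'$ are jointly Gaussian, each $\mathcal N(0,\sigma^2I)$, with cross-covariance $\sigma^2\bar\rho(r)I$. The displacement is $\zeta=\lfloor\varepsilon\rceil-\lfloor\varepsilon'\rceil$, with independent roundings. The vector $\zeta^{(d)}$ instead uses floors in coordinate $d$. The number $\omega$ is fixed by $\rho^+(0)=1$.*

The last term of (3) is the contribution of the offset branch.

### 3.1. Interpolation as Viscosity

The coordinates of $\zeta$ are independent and symmetric, with variance $2\sigma^2(\nu+1-\bar\rho(r))$. The constant $\nu$ comes from rounding. If $\vartheta$ is the fractional part of an offset coordinate, its Fourier series gives

$$\nu=\frac{\mathbb E\,\vartheta(1-\vartheta)}{\sigma^2}
=\frac1{\sigma^2}\Big(\frac16-\sum_{j\ge1}\frac{e^{-2\pi^2j^2\sigma^2}}{\pi^2j^2}\Big)\sim\frac1{6\sigma^2}\quad(\sigma\to\infty).\tag{4}$$

The same series appears in the discretization analysis of [1]. A grid that is fine relative to the offsets corresponds to a small viscosity $\nu$.

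## 4. Continuous Analysis

We now measure lags in units of $\ell$ and depth by $\tau=kh$. Write

$$u=1-\rho,\qquad A=\nu+u,\qquad p=\Delta u,\qquad a(\tau)=p(0,\tau),\qquad\lambda=\nu a .$$

We call $a$ the **roughness**. It is the mean squared spatial gradient of a channel.

**Proposition 2.** *Fix $\sigma>0$ and let $\ell\to\infty$. Then $\rho_k,Q_k,q_k$ converge, uniformly in the lag and on bounded intervals of $\tau$, to the solution of*

$$\partial_\tau u=A\Delta u+f(u)-\lambda(1-u),\qquad q'=-\lambda q,\tag{5}$$

$$\partial_\tau Q=A\Delta Q+\big(p+\lambda+f'(u)\big)Q,\tag{6}$$

*starting from $\rho=Q=\rho_0$ and $q=1$. This solution is global and smooth, with bounded derivatives on bounded intervals of $\tau$. Both $\rho$ and $Q$ are radial, nonnegative and positive definite. Moreover,*

$$q(\tau)\ge e^{-(1+\nu+\beta)\tau}.\tag{7}$$

The limiting gain is $G(\tau)=Q(0,\tau)$. We write $D=1-q$ for the lost variance.

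From here on, fix a finite $T$ and assume $\tau\le T$ and $\nu\le1$. Unless stated otherwise, $c,C$ denote positive constants depending only on $T,\psi,\beta,\rho_0$. In particular, they do not depend on $\nu$.

### 4.1. Growth of Roughness

If viscous terms are dropped, (5) gives $a'=(a+\chi)a$ with $a(0)=1$. The solution and its blow-up time are

$$G_\infty(\tau)=\frac{e^{\chi\tau}}{1-(e^{\chi\tau}-1)/\chi},\qquad
\tau^*=\begin{cases}\log(1+\chi)/\chi,&\chi>-1,\\ \infty,&\chi\le-1.\end{cases}\tag{8}$$

At $\chi=0$ these mean $G_\infty=1/(1-\tau)$ and $\tau^*=1$.

**Proposition 3.** *If $\tau<\tau^*$, then as $\nu\to0$ we have $q(\tau)\to1$, $a(\tau)\to G_\infty(\tau)$ and $G(\tau)\to G_\infty(\tau)$.*

### 4.2. Loss of Variance

The pole in (8) does not describe the network after $\tau^*$. For each $\nu>0$ the solution remains smooth, and interpolation damps gradients as well as features. The next result shows that this damping does not disappear with $\nu$.

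**Proposition 4.** *If $\tau^*<\tau\le T$, then for all sufficiently small $\nu$,*

$$D(\tau)\ge c(\tau-\tau^*)^3.\tag{9}$$

*With constants that may also depend on $\tau$,*

$$c|r|^2\le\int_0^\tau u(r,\tau')^2\,d\tau'\le C|r|^2\qquad\text{for }C\nu\le|r|\le c.\tag{10}$$

The input has $u\asymp|r|^2$ at small lags. By (10), the network replaces this with $u\asymp|r|$ in mean square over depth, for every admissible input spectrum and activation with $\tau^*<\tau$.

### 4.3. Linking the Forward and Backward Passes

The key step is to divide the gradient covariance by the diffusion coefficient. Equations (5) and (6) give the exact identity

$$\partial_\tau\frac QA=\Delta Q+\Big(\frac{(1+\nu)\lambda}{A}+f'(u)-\frac{f(u)}A\Big)\frac QA.\tag{11}$$

Thus $Q/A$ is a density that diffuses and multiplies, and its multiplication is driven by the forward loss rate $\lambda$. We show that enough of this density stays in the moving region where $A$ is of order $\nu$.

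**Proposition 5.** *For all $\tau\le T$ and $\nu\le1$,*

$$\int_{|r|\le C\sqrt\nu}Q(r,\tau)\,dr\ge c\,\nu^C e^{cD(\tau)/\nu},\tag{12}$$

*and*

$$\frac{cD(\tau)}\nu-C\log\frac2\nu\;\le\;\log G(\tau)\;\le\;\chi\tau+\Big(1+\frac1\nu\Big)\log\frac1{q(\tau)}.\tag{13}$$

## 5. Results

**Theorem.** *Consider the network (1) at depth $L=\lfloor\tau\ell^2/\sigma^2\rfloor$. Let $G$ and $q$ be its gradient gain and retained variance in the successive limits $H\to\infty$, $n\to\infty$, $\ell\to\infty$.*

*(a) If $\tau<\tau^*$, then $q\to1$ and $G\to G_\infty(\tau)<\infty$ as $\sigma\to\infty$.*

*(b) If $\tau^*<\tau\le T$, then for all sufficiently large $\sigma$,*

$$1-q\ge c(\tau-\tau^*)^3\qquad\text{and}\qquad c\,(1-q)\,\sigma^2\le\log G\le C\,(1-q)\,\sigma^2 .$$

*Proof.* The limits exist by Propositions 1 and 2. Part (a) is Proposition 3 together with (4). For (b), the first inequality is (9). It implies that $D/\nu$ eventually dominates the terms $\chi\tau$ and $\log(2/\nu)$ in (13). Finally, (7) gives $\log(1/q)\le CD$, and $1/\nu\sim6\sigma^2$. ∎

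### 5.1. Consequences for Stabilization

Without warping, the same network has gain $e^{\chi\tau}$, which is finite for every $\tau$. Tuning it to the usual edge of chaos, $\chi=0$, does not prevent the transition, which then occurs at $L^*=\ell^2/\sigma^2$. Even an ordered network with $-1<\chi<0$ has a finite critical depth.

The theorem also separates the three remedies of [1].

- **Normalization** is already present in (1), so it is insufficient alone.
- **Small offsets** work, and the sharp condition in our regime is $\sigma<\ell\sqrt{\tau^*/L}$. It depends on the input through $\ell$.
- **Detaching the offsets** deletes the last term of (3), and hence the term $pQ$ in (6). The gain then satisfies $G'\le(\lambda+\chi)G$, so it is at most $e^{\chi\tau}/q\le C$. The forward loss (9) remains. Above the threshold, the detached derivative has an exponentially small fraction of the variance of the true one.

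### 5.2. Pooling

The explosion survives average pooling. If the output is averaged over a disc of radius $\ell$, the limiting mean square of its derivative is $\int wQ$. Here $w$ is the density of the difference of two uniform points in the unit disc. Since $Q\ge0$ and $w$ is bounded below near the origin, (9) and (12) show that this is also $\exp(\Theta(\sigma^2))$ for $\tau>\tau^*$.

## 6. Conclusion

Deep dynamic sampling networks have a critical depth, set by the ratio of the input's correlation length to the size of the offsets. Below it, discretization is negligible and gradients follow an explicit formula. Above it, discretization has an effect that refinement cannot remove, and that effect determines the exponential order of the gradient.

The theorem concerns initialization, smooth activations and isotropic inputs. It requires many heads, so it does not cover the single shared offset field used in the experiments of [1]. The limits are taken in the stated order, and the constants in part (b) are not optimized. Finite-size rates and behavior during training remain open.

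# Supplementary Material

## 7. Wide Limit Derivation

We prove Proposition 1. Fix $n$, and collect channel $i$ and its derivative into $X_i=(x_i,\dot x_i)\in\mathbb R^{2n^2}$. Write $x\sim(\rho,Q)$ if both of the following hold:

- $N^{-1}\sum_iX_iX_i^\top$ converges in probability to the block diagonal matrix with blocks $\rho(t-t')$ and $Q(t-t')$;
- $N^{-1}\sum_i|X_i|^4$ is bounded in probability.

The input has this property. We show that a block preserves it.

**Residual branch.** Given $X$, the channels of $U*X$ are IID Gaussian, with covariance tending to the same block diagonal matrix. The law of large numbers gives $\psi(U*x)\sim(\kappa(\rho),\kappa'(\rho)Q)$. Convolution with $W$ preserves this limit. Its output is conditionally centered with independent channels, so its cross moments with $X$ vanish. Thus $z\sim(\bar\rho,\bar Q)$, as in (2).

**Warp.** Given $Z=(z,\dot z)$, the pairs $(\varepsilon^j,\dot\varepsilon^j)$ are IID Gaussian across heads. Their two spatial components are independent, each with covariance tending to $\sigma^2\operatorname{diag}(\bar\rho,\bar Q)$. Away from integer offsets,

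$$\dot y_i(t)=\dot z_i(t+\varepsilon(t))+\dot\varepsilon(t)\cdot\nabla z_i(t+\varepsilon(t)).$$

Hence $Y_i=(y_i,\dot y_i)$ satisfies $|Y_i|\le C_n(1+|\dot\varepsilon^{j(i)}|)|Z_i|$. The fourth moment bound therefore persists. By independence of the heads, the empirical second moments of $Y$ have conditional variance $O(1/H)$ in probability.

Their conditional means are linear in the empirical second moments of $Z$. The coefficients are Gaussian expectations of functions of at most quadratic growth. These functions are continuous unless an offset coordinate is an integer, which is a null event for the limiting law. We may therefore pass to the limit.

In the limit, $\dot\varepsilon$ is centered and independent of $\varepsilon$, and the cross moments of $z$ and $\dot z$ vanish. All cross terms disappear. Interpolated values contribute $\mathbb E\bar\rho(r+\zeta)$ and $\mathbb E\bar Q(r+\zeta)$.

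The derivative of a bilinear interpolant in direction $d$ is a forward difference, taken at the floor in coordinate $d$ and at a random rounding in the other coordinate. The covariance of two such differences is $-\nabla_d^2\bar\rho$. This gives the last term of (3).

**Normalization.** At $r=0$, each coordinate of $\zeta$ takes each of the values $\pm1$ with probability $\nu\sigma^2\le1/6$, and is otherwise zero. The characteristic function of $\zeta$ is then at least $1/9$, so $\omega\ge1/9$. Normalization divides both limiting covariances by $\omega$. Its own derivative contributes nothing, because $N^{-1}y(t)\cdot\dot y(t)\to0$.

Finally, (2) and (3) are continuous under bounded pointwise convergence of $\rho$ and $Q$. Induction on the depth lets us take $n\to\infty$. ∎

## 8. Deep Limit Derivation

We prove Proposition 2. In this section only, constants may depend on $\sigma$.

We use two standard facts about bounded solutions of $\partial_\tau w=A\Delta w+g$, where $A$ lies between two positive constants. If $g$ is bounded, $w$ has interior parabolic Hölder bounds depending only on these bounds and $\sup|w|$ [21]. If $A$ and $g$ are Hölder, Schauder theory gives solvability and Hölder bounds on $\partial_\tau w$ and the second spatial derivatives [20].

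With $R=q\rho$, system (5) is equivalent to

$$\partial_\tau R=\mathcal F(R):=\Big(\nu+1-\frac R{R(0)}\Big)\Delta R-R(0)f\Big(1-\frac R{R(0)}\Big).\tag{14}$$

Here $R(0)$ is the value at lag zero. Extend $f$ smoothly to $\mathbb R$. Schauder estimates and contraction give a unique local solution with bounded derivatives of all orders. It is radial by uniqueness.

**Convergence.** Put $R_k=q_k\rho_k$ and $\bar F=F-hF(0)f(1-F/F(0))$. The recursion is $R_{k+1}(r)=\mathbb E\bar R_k(r+\zeta)$.

Let $F(r,\tau)$ have bounded derivatives, with $F(0,\tau)$ bounded below by a positive constant. Set $e_k=\sup_r|R_k(r)-F(r/\ell,kh)|$. Since $\zeta$ is symmetric with bounded moments, Taylor's formula gives

$$\mathbb E\bar F\Big(\frac{r+\zeta}\ell\Big)=\bar F+h\big(\nu+1-\bar\rho_k(r)\big)\Delta\bar F+\frac{\mathbb E(\zeta\cdot\nabla)^4\bar F}{24\ell^4}+O(h^3).\tag{15}$$

Averaging does not increase the supremum norm. Replacing $\bar\rho_k(r)$ by $\bar F/\bar F(0)$ in the second term costs $O(he_k)$. Thus, while $e_k$ is small,

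$$e_{k+1}\le(1+Ch)e_k+h\sup|\partial_\tau F-\mathcal F(F)|+Ch^2.$$

Taking $F=R$ gives $e_k=O(h)$ on compact subintervals of the interval of existence. The functions $\rho_k$ are positive definite, and they are nonnegative by (2) and (3). The limit inherits both properties, so $0\le u\le1$.

**Global existence.** Rewrite (14) as

$$\partial_\tau R=(1+\nu)\Delta R-\beta R+q\rho p+\beta q\kappa(\rho).$$

The last two terms are positive definite, by the Schur product theorem. Duhamel's formula at lag zero and Jensen's inequality give

$$q(\tau)\ge e^{-\beta\tau}\int e^{-(1+\nu)|\xi|^2\tau}\,d\mu_0\ge e^{-(1+\nu+\beta)\tau}.$$

This is (7). Equation (14) has a diffusion coefficient in $[\nu,1+\nu]$ and a bounded source. Hence $R$ is uniformly Hölder, and by (7) so are the coefficient and the source. Repeated Schauder estimates bound all derivatives on finite intervals. The solution is therefore global.

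**Second differences.** To handle $Q$ we need one more order of accuracy, and use a corrector as in [22]. For $F=R$, the one-step defect obtained from (15) is $h^2S(r/\ell,kh)+o(h^2)$, apart from the $O(he_k)$ term. The function $S$ is bounded and uniformly continuous. Indeed, it is built from derivatives of $R$ and fourth moments of $\zeta$, which are continuous in the correlation.

Choose $S_\delta$ with bounded derivatives and $|S-S_\delta|\le\delta$. Solve the linear equation

$$\partial_\tau R^{(1)}=\mathcal F'(R)R^{(1)}+S_\delta,\qquad R^{(1)}|_{\tau=0}=0.$$

Its only nonlocal term is a bounded smooth multiple of $R^{(1)}(0)$, so Duhamel iteration gives a solution with bounded derivatives. For $F=R+hR^{(1)}$, the defect is at most $h^2(\delta+o(1))$. It follows that $e_k\le Ch(\delta+o(1))$, with $C$ independent of $\delta$ for small $h$.

Since $\delta$ is arbitrary, we obtain, uniformly,

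$$\ell^2\nabla_d^2\rho_k=\partial_d^2\rho+o(1),\qquad \omega_k=q_{k+1}/q_k=1-h\lambda+o(h).$$

The first statement also holds for $\bar\rho_k$, since neighboring values of $f(1-\rho_k)$ differ by $o(1)$.

The recursion for $Q_k$ is now linear with norm at most $1+Ch$. The smooth solution of (6) satisfies it with defect $o(h)$, so $Q_k\to Q$ uniformly. The limit is positive definite. It is radial by uniqueness and nonnegative by the maximum principle. ∎

## 9. Subcritical Analysis

We prove Proposition 3. Put $m=\Delta^2\rho(0)$ and $b=-\Delta Q(0)\ge0$. Then $a$ and $m$ are the second and fourth moments of the spectral probability measure of $\rho$, so $a^2\le m$. Averaging the Taylor bounds for the cosine over directions gives

$$\tfrac14a|r|^2-\tfrac1{64}m|r|^4\le u(r)\le\tfrac14a|r|^2.\tag{16}$$

Apply Laplacians to (5) and (6) at the origin. Positive definiteness gives $\Delta^3\rho(0)\le0$ and $\Delta^2Q(0)\ge0$, and we obtain

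$$
\begin{aligned}
a'&=(a+\chi+\lambda)a-\nu m, &\qquad m'&\le(5a+\chi+\lambda)m-2f''(0)a^2,\\
G'&=(a+\chi+\lambda)G-\nu b, & b'&\le(2a+\chi+\lambda)b+(m-f''(0)a)G.
\end{aligned}\tag{17}
$$

In particular, $a'\le((1+\nu)a+\chi)a$. For $\tau<\tau^*$, comparison bounds $a$ on $[0,\tau]$ uniformly for small $\nu$. Gronwall's inequality then bounds $m$, $G$ and $b$ in turn.

Consequently $\lambda$, $\nu m$ and $\nu b$ tend to zero uniformly. Thus $q\to1$, and the limiting equations are $a'=(a+\chi)a$ and $G'=(a+\chi)G$. Both start from $1$, so both limits equal $G_\infty$. ∎

For later use, note that $m'\le(5a+\lambda+C)m$ and $(\log G_\infty)'=G_\infty+\chi$. Hence

$$\limsup_{\nu\to0}m(\tau)\le C\,G_\infty(\tau)^5\qquad(\tau<\tau^*).\tag{18}$$

## 10. Estimates Across Scales

The estimates of this section hold on all of $[0,T]$, uniformly in $\nu$. Since all functions are radial, we now also write $r$ for $|r|$.

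**Lemma 6.** *There is $C_0\ge1$ such that $qp\ge1-C_0$.*

*Proof.* Let $C_f=\max_{[0,1]}|f'|$, and put

$$g=f(u)+\nu\chi,\qquad w=p+\frac gA,\qquad \Gamma=\frac gA-f'(u).$$

Then $|g/A|\le C_f$. By concavity,

$$A\Gamma=f(u)-uf'(u)+\nu(\chi-f'(u))\ge0,$$

so $0\le\Gamma\le2C_f$. Equation (5) reads $\partial_\tau A=Aw-\nu\chi-\lambda(1-u)$. Therefore

$$\partial_\tau p=\Delta(Aw)+\lambda p,\qquad \partial_\tau\frac gA=-\frac\Gamma A\,\partial_\tau A\ge-\Gamma w-\Gamma|\chi|.$$

Now $\Delta(Aw)=A\Delta w+2\nabla A\cdot\nabla w+pw$, and

$$pw-\Gamma w-\Gamma|\chi|\ge w^2-3C_f|w|-2C_f^2\ge-C.$$

Also $p\ge w-C_f$. Since $q'=-\lambda q$, the function $\tilde w=q(w-C_f)$ satisfies

$$\partial_\tau\tilde w\ge A\Delta\tilde w+2\nabla A\cdot\nabla\tilde w-C.$$

Initially $|p|\le1$. The minimum principle for bounded solutions gives $qp\ge\tilde w\ge-C$. ∎

Define

$$v=qu+\tfrac14C_0r^2,\qquad P=\Delta v\ge1,\qquad M=r\,\partial_rv=\int_0^rP(r')\,r'\,dr',\qquad B=\nu q+v.$$

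The functions $v,M,B$ increase with $r$. The inequality $1-\cos2x\le4(1-\cos x)$ gives $v(2r)\le4v(r)$. Hence $M(r)\log2\le v(2r)-v(r)\le3v(r)$, and

$$M\le5v.\tag{19}$$

We have $D'=\lambda q\ge0$. Define the flux

$$J=\partial_\tau v+D'=qAp+qf(u).$$

Then $|J-AP|\le CA$. Also $qA=B-C_0r^2/4$, so $A\le CB$ by (7). It follows that

$$-CB\le J\le CBP,\qquad J\ge BP-\tfrac14C_0r^2P-CB.\tag{20}$$

We compare two averages of the flux, one uniform in radius and one uniform in area:

$$\langle F\rangle_s=\frac1s\int_0^sF\,dr,\qquad [F]_s=\frac2{s^2}\int_0^sF\,r\,dr.$$

**Lemma 7.** *For every $s>0$,*

$$\langle J\rangle_s\ge B(s)\Big(\frac{v(s)}{10s^2}-C\Big),\qquad [J]_s\le\frac{CB(s)M(s)}{s^2}.$$

*Proof.* The second inequality follows directly from (20). For the first, use $P=(\partial_rM)/r$ and integrate by parts, discarding nonnegative boundary terms. This gives

$$\int_0^sP\,dr\ge\int_0^s\frac M{r^2}\,dr\ge\frac{v(s)}s.$$

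Using (19) and Cauchy–Schwarz, it also gives

$$\int_0^svP\,dr\ge\frac15\int_0^s\frac{M\,\partial_rM}r\,dr\ge\frac1{10}\int_0^s(\partial_rv)^2\,dr\ge\frac{v(s)^2}{10s}.$$

Thus $\langle BP\rangle_s\ge B(s)v(s)/(10s^2)$. Finally, $\langle r^2P\rangle_s\le M(s)\le5B(s)$. Substitute these bounds into (20). ∎

**Lemma 8.** *There is $\gamma>0$, independent of $\nu$, such that for $0<r\le r'$ and $\tau\le T$,*

$$\tfrac12(r'/r)^\gamma\le\frac{v(r')}{v(r)}\le4(r'/r)^2.$$

*Proof.* The upper bound follows by iterating $v(2r)\le4v(r)$. For the lower bound, fix $s>0$ and a large constant $\Lambda\ge6$. Consider

$$\Xi(\tau)=16[v]_s-\langle v\rangle_s-v(\Lambda s).$$

Initially $C_0r^2/4\le v\le C_0r^2/2$, so $\Xi(0)<0$.

Suppose $\Xi$ has a first zero. There $v(\Lambda s)\le16v(s)$, which implies

$$M(s)\le\frac{16v(s)}{\log\Lambda},\qquad B(\Lambda s)\le16B(s),\qquad \frac{v(s)}{s^2}\ge\frac{\Lambda^2}{64}.$$

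Lemma 7 and (20) then give

$$\Xi'=16[J]_s-\langle J\rangle_s-J(\Lambda s)-14D'
\le\frac{B(s)v(s)}{s^2}\Big(\frac C{\log\Lambda}+\frac C{\Lambda^2}-\frac1{10}\Big).$$

For a sufficiently large $\Lambda$, independent of $s$ and $\nu$, this is negative. That is impossible at a first zero, so $\Xi<0$ throughout.

On $[s/2,s]$ we have $v\ge v(s)/4$, so $16[v]_s\ge3v(s)$. Hence $v(\Lambda s)\ge2v(s)$. Iteration proves the claim with $\gamma=\log2/\log\Lambda$. ∎

## 11. Variance Loss Derivation

We prove Proposition 4. By (8), $G_\infty(\tau^*-\delta)\sim1/\delta$ as $\delta\to0$. Fix $\delta\le\delta_0$, where $\delta_0$ is a small constant, and put $\tau_1=\tau^*-\delta$. For small $\nu$, Proposition 3 and (18) give

$$q(\tau_1)\ge\tfrac12,\qquad a(\tau_1)\ge\frac1{2\delta},\qquad m(\tau_1)\le C\delta^{-5}.$$

Choose $s^2=c\delta^4$ with $c$ small. By (16), $v(r,\tau_1)\ge r^2/(32\delta)$ for $r\le s$. With $y=s^2/(200\delta)$, we therefore have $\langle v\rangle_s\ge2y$ at $\tau_1$.

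Let $\tau_2=\tau_1+4000\delta\le T$, and suppose $D(\tau_2)\le y$. Put

$$Y=\langle v\rangle_s+D-y.$$

Then $Y(\tau_1)\ge y$, and $Y\le v(s)$ on $[\tau_1,\tau_2]$. Whenever $Y\ge y$, we have $v(s)/s^2\ge1/(200\delta_0)$. For small $\delta_0$, Lemma 7 then gives

$$Y'=\langle J\rangle_s\ge\frac{Y^2}{20s^2}.$$

So $Y$ increases and becomes infinite by $\tau_1+20s^2/y=\tau_2$. This is impossible because $Y$ is bounded. Hence $D(\tau_2)>y=c\delta^3$. Taking $\delta=\min\{\delta_0,(\tau-\tau^*)/4000\}$ proves (9), since $D$ is nondecreasing.

For (10), let $s\le1$. Integrating the first inequality of Lemma 7 in depth gives

$$\int_0^\tau v(s)^2\,d\tau'\le Cs^2.$$

Integrating the second, and using (19), Cauchy–Schwarz and $u(r,0)\le r^2/4$, gives

$$D(\tau)-\frac{s^2}4\le\int_0^\tau[J]_s\,d\tau'\le\frac C{s^2}\int_0^\tau v(s)^2\,d\tau'+\frac{C\nu}s.$$

By (9), it follows that $\int_0^\tau v(s)^2d\tau'\ge cs^2$ for $C\nu\le s\le c$, with constants depending on $\tau$. Since $v-qu=O(s^2)$ and $c\le q\le1$, both bounds pass from $v$ to $u$ after decreasing $c$. ∎

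## 12. Gradient Growth Derivation

We prove Proposition 5. By (17), $G'\le(a+\lambda+\chi)G$. Since $(\log q)'=-\lambda=-\nu a$, integration gives the upper bound in (13).

For the lower bound, we test (11) against a function that follows the solution as it moves between scales.

**Moving radii.** For a constant $\theta\ge\nu$, define $r_\theta(\tau)$ by

$$r_\theta^2=\int_0^\infty e^{-v/\theta}\,2r\,dr.$$

We claim that

$$r_\theta^2\le4\theta,\qquad c\theta\le v(r_\theta)\le C\theta,\qquad
-\frac{C\theta}{r_\theta^2}\le\frac{r_\theta'}{r_\theta}\le\frac{D'}\theta+C.\tag{21}$$

The first bound follows from $v\ge r^2/4$. Let $r_*$ solve $v(r_*)=\theta$. Lemma 8 gives

$$e^{-1}r_*^2\le r_\theta^2\le\int_0^\infty(1+v/\theta)e^{-v/\theta}\,2r\,dr\le Cr_*^2,$$

and this proves the second. For the third, differentiate:

$$(r_\theta^2)'=\frac1\theta\int_0^\infty e^{-v/\theta}(D'-J)\,2r\,dr.$$

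The bound $J\ge-C(\theta+v)$ gives the upper estimate. The bounds $D'\ge0$ and $J\le C(\theta+v)P$, followed by integration by parts and (19), give

$$(r_\theta^2)'\ge-C\int(1+v/\theta)e^{-v/\theta}\,dM=-C\int M\,\frac v\theta\,e^{-v/\theta}\,\frac{dv}\theta\ge-C\theta.$$

This proves (21).

**Test function.** We will choose $\delta\in(0,1)$ small and then $K\ge1$ large. Until they are fixed, $c,C$ are independent of both, while $C_K$ may depend on them. Put

$$\theta=K\nu,\qquad \eta=r_\nu,\qquad s=\delta r_\theta,\qquad \alpha=\max\{0,-s'/s\}.$$

By (21) and Lemma 8,

$$c\delta^2\theta\le v(s)\le C\delta^\gamma\theta,\qquad c\nu\le v(\eta)\le C\nu.$$

If $\delta^2K$ is large, then $s>\eta$, and Lemma 8 gives

$$c\delta^2K\le(s/\eta)^2\le C_K.\tag{22}$$

Define $\phi=\max\{\Theta,0\}^2$, where

$$\Theta=\begin{cases}\log(s/\eta)+\frac12(1-r^2/\eta^2),&r\le\eta,\\ \log(s/r),&r\ge\eta.\end{cases}$$

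The function $\phi$ is continuously differentiable, has a Lipschitz spatial gradient, and is supported in $r\le s$. Put $I=\int_{\mathbb R^2}\phi\,Q/A$. We have $Q\ge0$, $\lambda\ge D'$ and $|f'-f/A|\le C$. Thus (11) and integration by parts give

$$I'\ge\int_{\mathbb R^2}\frac QA\Big(\partial_\tau\phi+A\Delta\phi+\frac{D'}A\phi\Big)-CI.\tag{23}$$

**The annulus $\eta<r<s$.** Here $\Theta$ is harmonic, so

$$\partial_\tau\phi+A\Delta\phi\ge-2\alpha\Theta+\frac{2A}{r^2}\ge-\frac{\alpha^2r^2}{2A}\phi.$$

Since $r\le r_\theta$, (21) and Lemma 8 give

$$\alpha\le\frac{C\theta}{r_\theta^2}\le\frac{Cv(r)}{r^2}\le C\Big(\frac A{r^2}+1\Big).$$

If $A\ge r^2$, then $\alpha^2r^2/A\le C\alpha$. Otherwise $\alpha\le C$, and we use $r^2/A\le s^2/\nu\le4K$. In either case,

$$\partial_\tau\phi+A\Delta\phi\ge-(C\alpha+C_K)\phi.\tag{24}$$

**The core $r<\eta$.** Here $A\le CB\le C\nu$. By (21),

$$\partial_\tau\Theta=\frac{s'}s-\Big(1-\frac{r^2}{\eta^2}\Big)\frac{\eta'}\eta\ge-\alpha-\frac{D'}\nu-C.$$

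By (16) and $a=D'/(\nu q)$,

$$-A\Delta\Theta=\frac{2A}{\eta^2}\le\frac{Cv(\eta)}{\eta^2}\le C(a+1)\le C\Big(\frac{D'}\nu+1\Big).$$

Since $\Delta\phi\ge2\Theta\Delta\Theta$ and $\Theta\ge\log(s/\eta)$, we obtain

$$\partial_\tau\phi+A\Delta\phi\ge-\frac C{\log(s/\eta)}\Big(\alpha+1+\frac{D'}A\Big)\phi.\tag{25}$$

By (22), the prefactor $C/\log(s/\eta)$ is at most $1/2$ once $\delta^2K$ is large.

**Net growth.** On the support of $\phi$ we have $A\le CB(s)\le C(K^{-1}+\delta^\gamma)\theta$. Substituting (24) and (25) into (23) gives

$$I'\ge\Big(\frac{c}{K^{-1}+\delta^\gamma}\,\frac{D'}\theta-C_1\alpha-C_K\Big)I,$$

where $C_1$ is independent of $\delta$ and $K$. The term $C_1\alpha$ is the cost of shrinking the support. By (21),

$$\alpha=\max\{0,s'/s\}-(\log s)'\le\frac{D'}\theta+C-(\log s)'.$$

Now fix $\delta$ small and then $K$ large, so that $c/(K^{-1}+\delta^\gamma)\ge C_1+1$ and the earlier conditions on $\delta^2K$ hold. Constants may depend on these choices from here on. Integration gives

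$$I(\tau)\ge c\,I(0)\Big(\frac{s(\tau)}{s(0)}\Big)^{C_1}e^{D(\tau)/(K\nu)}.\tag{26}$$

**Endpoints.** Initially $c\nu\le\eta^2\le4\nu$. On $r\le\eta/2$ we have $Q\ge3/4$ by (16), as well as $\phi\ge c$ and $A\le C\nu$. Hence $I(0)\ge c$. Also $s(0)\le C$.

At depth $\tau$, we have $v(s)\ge c\nu$. Lemma 8 gives $v(s)\le Cs^\gamma$ when $s\le1$, so $s(\tau)\ge c\nu^{1/\gamma}$.

Finally, $\phi\le C$ by (22), while $A\ge\nu$ and $s^2\le4K\nu$. Therefore (26) yields

$$\int_{|r|\le2\sqrt{K\nu}}Q\ge c\,\nu I(\tau)\ge c\,\nu^Ce^{D(\tau)/(K\nu)}.$$

This is (12). Positive definiteness gives $Q\le Q(0)=G$, and the lower bound in (13) follows. ∎
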